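# THE PINSKER BOUND IN MIXED GAUSSIAN WHITE NOISE: ITS RANGE OF VALIDITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded signal of integer Sobolev smoothness $\beta$ is observed in white noise with a random, observable variance $V_t/n$. Put $\alpha=2\beta/(2\beta+1)$. Delattre and Hoffmann found the exact asymptotic minimax risk when $V$ is continuous and $\sup_tV_t$ has a moment of order larger than $\alpha$. We prove that, for the integrated squared error, their formula holds as soon as $V$ and $1/V$ have integrable paths. Its value is finite if and only if $\int_0^1\int_0^\infty P(V_t>z)^{1/\alpha}dz\,dt<\infty$. A weighted form of this condition is sufficient for losses with dominated random weights.

When $V$ and the weights are constant in time, we obtain the order of the risk for every law. At the critical tail the rate is $(\log n/n)^\alpha$, with an explicit constant. If $\sup_tV_t$ satisfies the same tail condition and the loss weight is almost everywhere continuous, one estimator attains the bound without knowing the law of $V$, the loss weight or the Sobolev class. Under the minimal condition alone, no single estimator attains even the rate for all laws.

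**Key words and phrases.** Mixed Gaussian white noise, Pinsker bound, Lorentz spaces, heavy tails, blockwise Stein estimator, ancillary statistics.

**AMS Classification:** 62G05, 62G20, 62C20.

## 1. Mixed Gaussian white noise

**1.1. The model.** In some curve estimation problems, such as drift estimation for a null recurrent diffusion, the information in the data remains random in the limit. Delattre and Hoffmann (2001), hereafter DH, proposed the following prototype:

$$dX_t=f(t)\,dt+\sqrt{V_t/n}\;dW_t,\qquad t\in[0,1].\tag{1}$$

Here $W$ is a Brownian motion and $V$ is an independent positive process. The quadratic variation of $X$ reveals $V$, so an estimator is a function of $(X,V)$. Any compact interval reduces to $[0,1]$ by an affine change of time.

**1.2. Formal definition.** Fix an integer $\beta\ge1$, a continuous function $\rho:[0,1]\to(0,\infty)$ and $M>0$. The parameter space is

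$$\mathbf W=\Big\{f:\ \int_0^1\rho\,(f^{(\beta)})^2\le1,\ \ \sup|f|\le M\Big\}.$$

The loss carries a weight $\Phi_t=\Phi(t,V)$, and we set

$$\mathbf R_n(F)=\sup_{f\in\mathbf W}E_f\int_0^1\Phi_t\,(F(t)-f(t))^2dt,\qquad \mathbf R_n^\star=\inf_F\mathbf R_n(F).$$

The choice $\Phi\equiv1$ gives the usual integrated squared error. Write $\mathcal G=\sigma(V)$. The following assumption is in force throughout.

**Assumption A.** The processes $V$ and $\Phi$ are jointly measurable, $0<V_t<\infty$, and $\int_0^1(V_t+1/V_t)\,dt<\infty$ almost surely. Moreover $0\le\Phi_t\le\bar\Phi$ for a $\mathcal G$-measurable $\bar\Phi$ with $0<E\bar\Phi<\infty$. □

Integrability of $V$ makes (1) meaningful. Integrability of $1/V$ makes the laws of the observation mutually absolutely continuous.

**1.3. Objectives.** We ask for which laws of $V$ the bound of DH holds, what replaces it when it is infinite, and whether an efficient estimator has to know the law of $V$.

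## 2. The Pinsker bound

**2.1. Earlier work.** Throughout, $\alpha=2\beta/(2\beta+1)$.

2.1.1. *Deterministic variance.* The exact asymptotics of the minimax risk go back to Pinsker (1980). Golubev and Nussbaum (1990) treated non-uniform designs. Efromovich and Pinsker (1984) attained the constant adaptively by blockwise shrinkage. That method was developed by Cavalier and Tsybakov (2001) and, for correlated data, by Goldenshluger and Tsybakov (2001). Sharp adaptive results for heteroscedastic regression are due to Efromovich and Pinsker (1996) and Galtchouk and Pergamenshchikov (2009).

2.1.2. *Random variance.* The main result of DH, their Theorem 6, gives $\lim n^\alpha\mathbf R^\star_n$ when $V$ and $\Phi$ have continuous paths, $E\sup_t\Phi_t<\infty$, and

$$E\big[\sup_t\Phi_t\ \sup_tV_t^{\alpha+\delta}\big]<\infty\quad\text{for some }\delta>0.\tag{2}$$

For periodic signals and time-constant $V$ and $\rho$, with $\Phi\equiv1$, their Theorems 2 and 3 require only that the limit be finite. Their optimal filter is built from the law of $V$, and they conclude that this dependence is necessary.

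More recently, Pathak, Wainwright and Xiao (2024) characterized the minimax risk over ellipsoids, for general random observation operators, by a variational functional of the law of the operator. Wu, Chen, Misiakiewicz and Mondelli (2026) have a related result for mixtures of designs. Both characterizations hold up to a multiplicative constant. We know of no earlier work that determines when the exact formula of DH is valid.

**2.2. The constant.** Define

$$\psi_t(z)=E\Big[\frac{\Phi_tV_t^2}{(V_t+z)^2}\Big],\qquad J(x)=\int_0^1\rho(t)^{-1/2\beta}\int_0^x\psi_t(z)^{1/\alpha}dz\,dt,$$

and put $J=J(\infty)$ and $c_\beta=(2\beta+1)^{1-\alpha}\pi^{-\alpha}$. DH use the solution $a^\star_{\Phi,t}(x)$ of $\psi_t(a/x)=x^2E\Phi_t$. By Fubini's theorem,

$$(E\Phi_t)^{1/\alpha}\int_0^1a^\star_{\Phi,t}(x)\,x^{1/\beta}dx=\frac{\beta}{2\beta+1}\int_0^\infty\psi_t(z)^{1/\alpha}dz .$$

Hence the limit in their Theorem 6 equals $c_\beta J^\alpha$.

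The size of $J$ can be read from the tails $T_t(z)=E[\Phi_t1_{\{V_t>z\}}]$. Indeed,

$$\tfrac14T_t(z)\le\psi_t(z)=\int_0^\infty T_t(uz)\frac{2u\,du}{(1+u)^3}.\tag{3}$$

Since $\int_0^xT_t(uz)^{1/\alpha}dz\le(1\vee u^{-1})\int_0^xT_t^{1/\alpha}$, Minkowski's inequality gives

$$\int_0^x\psi_t(z)^{1/\alpha}dz\asymp\int_0^xT_t(z)^{1/\alpha}dz,\qquad 0<x\le\infty,\tag{4}$$

with constants depending only on $\beta$. For $\Phi\equiv1$ and $x=\infty$, the right side is the quasi-norm of $V_t$ in the Lorentz space $L^{\alpha,1}$.

**2.3. Main results.** Our main result is Theorem 2. For $\Phi\equiv1$ it states that, under Assumption A alone,

$$\lim_{n\to\infty}n^\alpha\mathbf R_n^\star=c_\beta J^\alpha\in(0,\infty].$$

Thus continuity and (2) are both removed, and (4) identifies exactly the laws for which the classical rate holds. For general $\Phi$ the lower bound always holds, and the upper bound holds under a weighted Lorentz condition that is weaker than (2).

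Theorem 1 goes beyond this threshold when $V$, $\Phi$ and $\rho$ are constant in time. The risk is then always of order $(J(n)/n)^\alpha$. The constant $c_\beta$ is exact for all $M$ if and only if $J(\cdot)$ varies slowly.

Theorems 3 and 4 concern knowledge of the law of $V$. It is not needed under the hypotheses of DH, provided nonlinear estimators are allowed. It is needed in the full range of Theorem 2.

The main new tool is a pilot estimator on a random dyadic partition, tuned to the quantiles of $V_t$ (Lemma 3). It replaces the data where the noise is large, at a cost controlled by the Lorentz condition.

**2.4. Organization of the paper.** Section 3 introduces a blockwise estimator and treats the homogeneous case. Section 4 treats the general case. Proofs are in Section 5, and two lemmas of a classical nature are in the Appendix.

## 3. The homogeneous case

**3.1. A blockwise estimator.** We describe the estimator in the generality needed in Section 4. Let $U\ge0$ be a $\mathcal G$-measurable process with essentially bounded paths, and let $dZ_t=f(t)dt+\sqrt{U_t/n}\,dW_t$. Put

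$$S=1\vee\operatorname{ess\,sup}_tU_t,\qquad\kappa=S/n .$$

Split $[0,1]$ into $m$ intervals $I$ of equal length. We write $I(t)$ for the one containing $t$, and $\langle g\rangle_I$ for the mean of $g$ over $I$.

Let $k_i=\lceil e^{\sqrt i}\,\rceil$ for $i\ge1$, and $d_i=2(k_i-k_{i-1})$ for $i\ge2$. Then $k_i/k_{i-1}\to1$ and $d_i\to\infty$. Let $\mathcal E_i\subset L^2(I)$ be spanned by the polynomials of degree at most $i$ and by $\cos(2\pi mkt)$, $\sin(2\pi mkt)$ for $k\le k_i$. The polynomials correct for boundary effects, as in Eubank and Speckman (1990). Put $\mathcal E_0=\{0\}$ and $\mathcal B_i=\mathcal E_i\ominus\mathcal E_{i-1}$.

Summing over an orthonormal basis of $\mathcal B_i$, set

$$Y_i=\sum_e e\int_Ie\,dZ,\qquad\tau_i=\frac1n\sum_e\int_Ie^2U.$$

On $I$ we define

$$F_{n,m}=\sum_{1\le i\le i^*}\Big(1-\frac{(\tau_i-2\kappa)_+}{\|Y_i\|^2}\Big)_+Y_i,\qquad i^*=\big\lfloor(\log_+(1/\kappa))^2\big\rfloor .$$

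Unless stated otherwise, $(Z,U)=(X,V)$. The estimator involves none of $\beta$, $\rho$, $M$, $\Phi$ or the law of $V$. From now on $\gamma=(1+\alpha)/2$.

**Proposition 1.** *For $\varepsilon\in(0,1]$ there is $C_\varepsilon=C(\varepsilon,\beta,\rho,M)$ such that, for all $n,m$ and all nonnegative integrable $\mathcal G$-measurable weights $\phi_I$,*

$$\sup_{f\in\mathbf W}E_f\sum_I\phi_I\int_I(F_{n,m}-f)^2\le(1+\varepsilon)c_\beta\Big(\frac{J_m(\varepsilon n)}n\Big)^\alpha+C_\varepsilon\sum_IE\big[\phi_I(1\wedge\kappa)^\gamma\big].$$

*Here, with $\rho_I=\inf_I\rho$,*

$$J_m(x)=\sum_I|I|\,\rho_I^{-1/2\beta}\int_0^x\psi_I(z)^{1/\alpha}dz,\qquad\psi_I(z)=E\Big[\frac{\phi_I\langle U\rangle_I^2}{(\langle U\rangle_I+z)^2}\Big].$$

**3.2. The risk for an arbitrary law.** The function $J(\cdot)$ is nondecreasing and concave, with $J(0)=0$. It *varies slowly* if $J(2x)/J(x)\to1$ as $x\to\infty$. This includes the case $J<\infty$.

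**Theorem 1.** *Suppose that $V_t\equiv V$, that $\Phi_t\equiv\Phi$ with $0<E\Phi<\infty$, and that $\rho$ is constant. The law of $V$ on $(0,\infty)$ is arbitrary.*

1. *For every $M>0$, as $n\to\infty$,*
$$\mathbf R_n^\star\asymp\mathbf R_n(F_{n,1})\asymp(J(n)/n)^\alpha .$$
2. *The equivalence $\mathbf R_n^\star\sim c_\beta(J(n)/n)^\alpha$ holds for every $M>0$ if and only if $J(\cdot)$ varies slowly. In that case $\mathbf R_n(F_{n,1})\sim\mathbf R_n^\star$.*

**Corollary 1.** *In the setting of Theorem 1, let $\Phi=1$ and $P(V>z)\sim cz^{-\alpha}$ with $c>0$. Then*

$$\mathbf R_n^\star\sim c\,\frac{\pi\alpha(1-\alpha)}{\sin\pi\alpha}\Big(\frac{2\beta+1}\rho\Big)^{1-\alpha}\Big(\frac{\log n}{\pi n}\Big)^\alpha .$$

*Proof.* By (3) and dominated convergence,

$$z^\alpha\psi(z)\to c\int_0^\infty\frac{2u^{1-\alpha}}{(1+u)^{3}}du=c\,\Gamma(2-\alpha)\Gamma(1+\alpha)=c\,\frac{\pi\alpha(1-\alpha)}{\sin\pi\alpha}.$$

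So $J(n)$ is equivalent to a multiple of $\log n$, and part 2 of Theorem 1 applies. □

*Remark 1.* If $P(V>z)\asymp z^{-a}$ with $0<a<\alpha$, part 1 and (4) give $\mathbf R_n^\star\asymp n^{-a}$. We do not determine the constant in that regime.

## 4. The general case

**4.1. The bound without regularity.**

**Assumption B.** $\displaystyle\int_0^1\int_0^\infty E\big[\bar\Phi\,1_{\{V_t>z\}}\big]^{1/\alpha}dz\,dt<\infty$. □

**Theorem 2.** *Grant Assumption A, and let $M>0$.*

1. *We have $\liminf_n n^\alpha\mathbf R_n^\star\ge c_\beta J^\alpha$, whether $J$ is finite or not.*
2. *Under Assumption B, $\lim_nn^\alpha\mathbf R_n^\star=c_\beta J^\alpha<\infty$.*
3. *Suppose $\Phi_t\ge c\bar\Phi$ for a constant $c>0$, as is the case for $\Phi\equiv\bar\Phi\equiv1$. Then $\lim_nn^\alpha\mathbf R_n^\star=c_\beta J^\alpha$ always holds, and the limit is finite if and only if Assumption B holds.*

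Part 3 follows from parts 1 and 2 and from (4).

*Remark 2.* Assumption B involves no supremum of $V$. For $\Phi\equiv1$ it covers $V_t=|t-\tau|^{-1/2}$ with $\tau$ uniform, all of whose paths are unbounded. It also covers tails $P(V_t>z)\asymp z^{-\alpha}(\log z)^{-s}$, uniformly in $t$, with $\alpha<s\le1$. For these $EV_t^\alpha=\infty$.

*Remark 3.* The integrability of $1/V$ cannot be dropped. Take $\Phi\equiv1$ and a bounded deterministic $V$ such that $1/V$ is integrable on no interval. With $g_k=k\wedge V^{-1}$, the statistic $\int_Ig_kdX/\int_Ig_k$ has a mean between $\inf_If$ and $\sup_If$. Its variance is at most $(n\int_Ig_k)^{-1}$, which tends to $0$ as $k\to\infty$. Since $\mathbf W$ is equicontinuous, $\mathbf R_n^\star=0$, although $J>0$.

**4.2. Must the law of $V$ be known?** Here $S=1\vee\operatorname{ess\,sup}_tV_t$.

**Assumption C.** We have $S<\infty$ almost surely and $\int_0^\infty E[\bar\Phi1_{\{S>z\}}]^{1/\alpha}dz<\infty$. For almost every $t$, the process $\Phi$ is almost surely continuous at $t$. □

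Assumption C implies Assumption B. By Markov's inequality, it follows from the hypotheses of DH with $\bar\Phi=\sup_t\Phi_t$. Let $m_n=\lceil\log(n+1)\rceil$ and

$$F_n^\circ=F_{n,m_n}1_{\{S\le\sqrt n\}}+F_{n,1}1_{\{\sqrt n<S<\infty\}}.$$

**Theorem 3.** *For all $\beta,\rho,M,\Phi$ and all laws of $V$ satisfying Assumptions A and C, the same estimator $F^\circ_n$ satisfies*

$$\lim_nn^\alpha\mathbf R_n(F_n^\circ)=c_\beta J^\alpha=\lim_nn^\alpha\mathbf R^\star_n .$$

Deterministic laws are allowed. Hence $F_n^\circ$ is also asymptotically minimax conditionally on $V=v$, for each bounded $v$ with $1/v$ integrable. Under Assumption C, Fisher's ancillarity principle and unconditional minimaxity can therefore be met by one procedure. This does not extend to Assumption B.

**Theorem 4.** *Fix $\beta$ and $M$, and let $\Phi\equiv\bar\Phi\equiv\rho\equiv1$. For every sequence of estimators $F_n$ there is a law of $V$, satisfying Assumptions A and B, for which $\limsup_nn^\alpha\mathbf R_n(F_n)=\infty$.*

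## 5. Proofs

Constants $C$ may depend on $\beta,\rho,M$, but not on $n$, $m$ or $f$. We use repeatedly the identities

$$E\Big[\Phi_t\frac{sV_t}{s+V_t}\Big]=\int_0^s\psi_t(z)\,dz,\qquad\inf_{\lambda>0}\Big\{\lambda+\frac{\alpha y}\pi\lambda^{-1/2\beta}\Big\}=c_\beta y^\alpha .\tag{5}$$

### 5.1. Proof of Proposition 1

Choose $i_0\ge\beta$ such that $k_i\le(1+\varepsilon)k_{i-1}$ and $d_i\ge M^2/\varepsilon$ for $i>i_0$. Fix $I$, and let $\theta_i$ be the norm of the projection of $f$ on $\mathcal B_i$.

*Step 1: approximation.* There is a polynomial $p$ of degree at most $\beta$ such that $f-p$ and its first $\beta-1$ derivatives take equal values at the two ends of $I$. Let $c_k$ be the coefficients of $f-p$ in the orthonormal exponential basis of $L^2(I)$. Since $p^{(\beta)}$ is constant,

$$\sum_k(2\pi mk)^{2\beta}|c_k|^2\le\int_I(f^{(\beta)})^2,\qquad\operatorname{dist}(f,\mathcal E_i)^2\le\sum_{|k|>k_i}|c_k|^2\quad(i\ge\beta).\tag{6}$$

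Put $b_{i_0}=0$ and $b_i=(2\pi mk_{i-1})^{2\beta}$ for $i>i_0$. Summation by parts gives

$$\sum_{i>i_0}b_i\theta_i^2\le\sum_{i>i_0}(b_i-b_{i-1})\sum_{|k|>k_{i-1}}|c_k|^2\le\int_I(f^{(\beta)})^2.\tag{7}$$

*Step 2: the conditional risk.* Given $\mathcal G$, the vector $Y_i$ is Gaussian. Its covariance has trace $\tau_i$ and operator norm at most $\kappa$. By Lemma 4 in the Appendix,

$$E_f\Big[\int_I(F_{n,m}-f)^2\,\Big|\,\mathcal G\Big]\le\sum_{i\le i^*}\Big(\frac{\theta_i^2\tau_i}{\theta_i^2+\tau_i}+4\kappa\Big)+\operatorname{dist}(f,\mathcal E_{i^*})^2 .$$

If $i^*<\beta$, then $\kappa>e^{-\sqrt\beta}$ and the last term is at most $M^2$. Otherwise $k_{i^*}\ge1/(e\kappa)$, and (6) bounds it by $C\kappa^2$. In both cases it is at most $C(1\wedge\kappa)^\gamma$.

The projection on $\mathcal E_i$ is the projection on the trigonometric part plus a projection of rank at most $i$. Therefore

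$$0\le\sum_{l\le i}\tau_l-(2k_i+1)\frac{\langle U\rangle_I}n\le i\kappa .$$

It follows that $\tau_i\le d_i\langle U\rangle_I/n+i\kappa$ for $i>i_0$, and $\tau_i\le C_\varepsilon\kappa$ for $i\le i_0$. The map $\tau\mapsto\theta^2\tau/(\theta^2+\tau)$ is nondecreasing and 1-Lipschitz, and $(i^*)^2\kappa\le C(1\wedge\kappa)^\gamma$. With $s_i=n\theta_i^2/d_i$, we obtain

$$E_f\Big[\int_I(F_{n,m}-f)^2\,\Big|\,\mathcal G\Big]\le\sum_{i>i_0}\frac{d_i}n\,\frac{s_i\langle U\rangle_I}{s_i+\langle U\rangle_I}+C_\varepsilon(1\wedge\kappa)^\gamma .\tag{8}$$

*Step 3: integration.* The numbers $s_i$ are deterministic, and $s_i\le\varepsilon n$ for $i>i_0$. For any $\lambda>0$,

$$E\Big[\phi_I\frac{s_i\langle U\rangle_I}{s_i+\langle U\rangle_I}\Big]=\int_0^{s_i}\psi_I\le\lambda\rho_Ib_is_i+\int_0^{\varepsilon n}(\psi_I(z)-\lambda\rho_Ib_i)_+dz .$$

Multiply by $d_i/n$ and sum over $i>i_0$ and over $I$. By (7), the first terms contribute at most $\lambda$. For the second terms, any $y\ge0$ satisfies

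$$\sum_{i>i_0}d_i(y-\lambda\rho_Ib_i)_+\le2\int_0^\infty\Big(y-\lambda\rho_I\Big(\frac{2\pi mx}{1+\varepsilon}\Big)^{2\beta}\Big)_+dx=\frac{(1+\varepsilon)\alpha|I|}\pi(\lambda\rho_I)^{-1/2\beta}y^{1/\alpha}.$$

The total is at most $\lambda+(1+\varepsilon)\alpha\lambda^{-1/2\beta}J_m(\varepsilon n)/(\pi n)$. Now minimize in $\lambda$ using (5). □

### 5.2. Proof of Theorem 1

The first lemma controls the remainder in Proposition 1.

**Lemma 1.** *Let $Y$ be a positive finite random variable and $\phi\ge0$, with $0<E\phi<\infty$. Put $S=1\vee Y$ and $H(x)=\int_0^xE[\phi Y^2/(Y+z)^2]^{1/\alpha}dz$. For $1\le x\le n$,*

$$E[\phi\,1_{\{S>x\}}]\le8\Big(\frac{H(x)-H(x/2)}x\Big)^\alpha,\tag{9}$$

$$E[\phi\,(S/n)^\gamma1_{\{S\le x\}}]\le n^{-\gamma}E\phi+C\Big(\frac xn\Big)^{\gamma-\alpha}\Big(\frac{H(n)}n\Big)^\alpha.\tag{10}$$

*Consequently $E[\phi(1\wedge S/n)^\gamma]$ is $O((H(n)/n)^\alpha)$, and it is $o((H(n)/n)^\alpha)$ if $H$ varies slowly.*

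*Proof.* The derivative $H'$ is nonincreasing, so for every $z>0$,

$$E[\phi1_{\{Y>z\}}]\le4H'(z)^\alpha\le8\big((H(z)-H(z/2))/z\big)^\alpha .$$

This gives (9). It also gives

$$E[\phi Y^\gamma1_{\{Y\le x\}}]\le8H(n)^\alpha\int_0^x\gamma z^{\gamma-\alpha-1}dz,$$

and (10) follows. For the first consequence, take $x=n$. For the second, take $x=\delta n$, let $n\to\infty$, and then let $\delta\to0$. □

The lower bounds rest on the van Trees inequality (Gill and Levit, 1995), used for ellipsoids by Belitser and Levit (1995). We need the following form. Consider a Gaussian shift model with information matrix $\mathcal I$, and let $\theta$ have a compactly supported $C^1$ prior density with information matrix $\mathcal I_0$. Then, for every statistic $T$ and every vector $e$,

$$E(T-e^\top\theta)^2\ge e^\top(\mathcal I+\mathcal I_0)^{-1}e.\tag{11}$$

We use priors on balls, in the spirit of Bickel (1981).

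**Lemma 2.** *For $d\ge1$ and $s>0$ there is a $C^1$ density $\pi_{d,s}$, supported in $\{\theta\in\mathbb R^d:|\theta|^2\le ds\}$, with information matrix $(\chi_d/s)\,\mathrm{Id}$. Here $\chi_d\ge1$ and $\chi_d\to1$ as $d\to\infty$.*

*Proof.* Put $u=|\theta|^2/(ds)$ and $q=1+\sqrt d$, and take $\pi_{d,s}\propto(1-u)_+^q$. Then $u$ has the Beta$(d/2,q+1)$ law. By rotation invariance the information matrix is scalar, with diagonal entry

$$\frac{4q^2}{d^2s}E\frac u{(1-u)^2}=\frac1s\cdot\frac q{q-1}\Big(1+\frac{2q}d\Big).\qquad\square$$

*Upper bound.* Apply Proposition 1 with $m=1$ and $\phi=\Phi$, and Lemma 1 with $Y=V$, so that $H=\rho^{1/2\beta}J(\cdot)$. We get $\mathbf R_n(F_{n,1})=O((J(n)/n)^\alpha)$. If $J(\cdot)$ varies slowly the remainder is negligible, and letting $\varepsilon\to0$ gives

$$\mathbf R_n(F_{n,1})\le(c_\beta+o(1))(J(n)/n)^\alpha .$$

*Lower bound.* Fix $\varepsilon,\delta\in(0,1]$. Choose $i_0$, independent of $\delta$ and $n$, such that $k_i/k_{i-1}$ and $\chi_{d_i}$ are at most $1+\varepsilon$ for $i>i_0$, and such that $\sum_{|k|>k_{i_0}}(2\pi k)^{-2\beta}\le\rho M^2$. Put $x=\delta n$ and

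$$\lambda^{1/\alpha}=\frac{(1+\varepsilon)^{2\beta}J(x)}{(2\beta+1)\pi n},\qquad w(z)=\Big(\frac{\psi(z)}{\lambda\rho}\Big)^{1/2\beta},\qquad s_i=\big|\{z\in(0,x]:w(z)>2\pi k_i\}\big| .$$

Only finitely many $s_i$ are nonzero. For each $i>i_0$ with $s_i>0$, draw independently from $\pi_{d_i,s_i/n}$ the $d_i$ real Fourier coefficients of $f$ with frequencies in $(k_{i-1},k_i]$. Set all other coefficients to zero. For every $w\ge0$,

$$\sum_{i>i_0,\ 2\pi k_i<w}d_i(2\pi k_i)^{2\beta}\le\frac{(1+\varepsilon)^{2\beta}w^{2\beta+1}}{(2\beta+1)\pi},\qquad\sum_{i>i_0,\ 2\pi k_i<w}d_i\ge\frac w{(1+\varepsilon)\pi}-2k_{i_0}.$$

Integrating the first inequality over $z\le x$ shows that $\rho\|f^{(\beta)}\|^2\le1$. The Cauchy–Schwarz inequality then gives $\sup|f|\le M$. So the prior is carried by $\mathbf W$.

Apply (11) to each coefficient, conditionally on $V$. Then use (5), the monotonicity of $w$ and the second inequality:

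$$\mathbf R_n^\star\ge\frac1{(1+\varepsilon)n}\sum_{i>i_0}d_i\int_0^{s_i}\psi\ge\frac{\lambda^{-1/2\beta}J(x)}{(1+\varepsilon)^2\pi n}-\frac{2k_{i_0}}n\int_0^x\psi .$$

By Hölder's inequality, $\int_0^x\psi\le(\rho x)^{1-\alpha}J(x)^\alpha$. Hence

$$\mathbf R_n^\star\ge\Big[\frac{c_\beta}{(1+\varepsilon)^3}-2k_{i_0}(\rho\delta)^{1-\alpha}\Big]\Big(\frac{J(\delta n)}n\Big)^\alpha .$$

For small $\delta$ the bracket is positive, and $J(\delta n)\ge\delta J(n)$ by concavity. This completes part 1. If $J(\cdot)$ varies slowly, let $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. This proves sufficiency in part 2.

*Necessity of slow variation.* Suppose $J(\cdot)$ does not vary slowly. By concavity $J(x+1)/J(x)\to1$, so $\vartheta=\liminf_nJ(n/2)/J(n)<1$ along the integers. Choose $\varepsilon\le1/2$ with $(1+\varepsilon)\vartheta^\alpha<1$.

For $M\le1$, use the estimator $F_{n,1}1_{\{S\le\delta n\}}$. On $\{S\le\delta n\}$, apply (10) and Proposition 1 for the larger class with $M=1$. On the complement the loss is at most $M^2\Phi$, and (9) applies. We find

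$$\liminf_n\frac{\mathbf R_n^\star}{(J(n)/n)^\alpha}\le(1+\varepsilon)\vartheta^\alpha c_\beta+C'\big(\delta^{\gamma-\alpha}+M^2\delta^{-\alpha}\big),$$

where $C'$ depends on neither $\delta$ nor $M$. Taking $\delta$ small and then $M$ small makes the right side less than $c_\beta$. □

### 5.3. Proof of Theorem 2: lower bound

We may assume $J>0$. As in Golubev and Nussbaum (1990), we use a local basis vanishing at the boundary.

*Step 1: the basis.* For each $k$ there are bounded orthonormal functions $e_1,\dots,e_k$ on $[0,1]$, vanishing with their first $\beta-1$ derivatives at both ends, such that

$$\Big\|\sum_j\theta_je_j^{(\beta)}\Big\|^2\le\sum_j(\pi(j+\beta))^{2\beta}\theta_j^2 .$$

To see this, consider the form $\|g^{(\beta)}\|^2$ on the trigonometric polynomials of a large degree. Its $l$-th smallest eigenvalue is at most $(\pi l)^{2\beta}$. The boundary conditions define a subspace of codimension at most $\beta$. Diagonalize the form on that subspace and apply Cauchy's interlacing theorem.

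*Step 2: the prior.* Fix $L>0$ and put $\omega_j=\pi(j+\beta)/L$. Let $s_1,\dots,s_k$ be bounded nonnegative measurable functions with

$$\frac1L\sum_j\omega_j^{2\beta}\int_0^1\rho\,s_j<1.\tag{12}$$

We claim that

$$\liminf_nn^\alpha\mathbf R_n^\star\ge\frac1L\sum_j\int_0^1\int_0^{s_j(t)}\psi_t(z)\,dz\,dt.\tag{13}$$

After adding a small constant, we may assume that the $s_j$ are bounded away from zero.

Let $m=\lfloor(n^{1-\alpha}/L)^{1/2}\rfloor$ and $N=m^2$, so that $N/n\sim n^{-\alpha}/L$. Split $[0,1]$ into $m$ equal intervals $D$, and split each $D$ into $m$ equal intervals $I$. Let $e_{I,j}$ be the copy of $e_j$ on $I$, normalized in $L^2$ and extended by zero. Put $f=\sum_{I,j}\theta_{I,j}e_{I,j}$. The vectors $(\theta_{I,j})_{I\subset D}$ are taken independent over $(D,j)$, with densities $\pi_{m,\langle s_j\rangle_D/n}$.

On the support of this prior,

$$\int\rho\,(f^{(\beta)})^2\le\frac{N^{2\beta+1}}n\sum_j(\pi(j+\beta))^{2\beta}\sum_D\sup_D\rho\int_Ds_j .$$

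The right side converges to the left side of (12). Also $\sup|f|\le N^{1/2-\beta}\|f^{(\beta)}\|\to0$. Thus the prior is carried by $\mathbf W$ for large $n$.

*Step 3: the Bayes risk.* Let $G_I(g)$ be the matrix $(\int_Ig\,e_{I,j}e_{I,l})_{j,l}$. Given $V$, the information matrix of the model is block diagonal, with blocks $nG_I(1/V)$. Apply (11) to $f(t)$ for each $t$, multiply by $\Phi_t$ and integrate. This gives

$$\mathbf R_n^\star\ge\frac Nn\int_0^1E\operatorname{tr}\Big[G_{I(t)}(\Phi)\Big(G_{I(t)}(1/V)+\chi_m\operatorname{diag}\big(\langle s_j\rangle_{D(t)}^{-1}\big)\Big)^{-1}\Big]dt .$$

Since $e_{I,j}^2\le C_kN$, we have $G_{I(t)}(g)\to g(t)\mathrm{Id}$ at every Lebesgue point of an integrable $g$. By Assumption A, the trace converges $dt\otimes P$-almost everywhere to

$$\sum_j\Phi_t\frac{s_j(t)V_t}{s_j(t)+V_t}.$$

Fatou's lemma and (5) give (13).

*Step 4: choice of the $s_j$.* Fix $x<\infty$ and $\lambda$ with $\lambda^{1/\alpha}>J(x)/((2\beta+1)\pi)$. Put

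$$w_t(z)=\Big(\frac{\psi_t(z)}{\lambda\rho(t)}\Big)^{1/2\beta},\qquad s_j(t)=\big|\{z\in(0,x]:w_t(z)>\omega_j\}\big| .$$

As $\psi_t\le E\bar\Phi$, the function $w$ is bounded and only finitely many $s_j$ are nonzero. As $L\to\infty$, the sums over $j$ are Riemann sums. The left side of (12) tends to

$$\frac1{(2\beta+1)\pi}\int_0^1\int_0^x\rho(t)\,w_t(z)^{2\beta+1}dz\,dt=\frac{\lambda^{-1/\alpha}J(x)}{(2\beta+1)\pi}<1 .$$

The right side of (13) tends to

$$\frac1\pi\int_0^1\int_0^x\psi_t(z)w_t(z)\,dz\,dt=\frac{\lambda^{-1/2\beta}J(x)}\pi .$$

Letting $\lambda$ decrease to its lower limit yields $c_\beta J(x)^\alpha$. Finally let $x\to\infty$. □

### 5.4. Proof of Theorem 2: upper bound

Multiplying $\Phi$ and $\bar\Phi$ by a constant, we assume $E\bar\Phi=1$. Then $Q=\bar\Phi\cdot P$ is a probability. We first construct an estimator whose error is small on all small random sets.

**Lemma 3.** *Grant Assumptions A and B. For each $\eta>0$ there are $\delta>0$ and estimators $\tilde f_n$ such that*

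$$\sup_{f\in\mathbf W}E_f\Big[\bar\Phi\int_\Gamma(\tilde f_n-f)^2\Big]\le\eta\,n^{-\alpha}$$

*for all $n\ge1$ and all $\mathcal G$-measurable random sets $\Gamma\subset[0,1]$ with $E_Q|\Gamma|\le\delta$.*

*Proof. Step 1: quantiles.* Let $V_t^*(p)=\inf\{z:Q(V_t>z)\le p\}$ and $g(p)=\int_0^1V_t^*(p)\,dt$. By Fubini's theorem and Assumption B,

$$\int_0^1p^{1/\alpha-1}g(p)\,dp=\alpha\int_0^1\int_0^\infty Q(V_t>z)^{1/\alpha}dz\,dt<\infty .$$

Put $p_l=2^{-2\beta l}$. As $g$ is nonincreasing,

$$\sum_{l\ge1}p_l^{1/\alpha}g(p_l)<\infty.\tag{14}$$

*Step 2: a random partition.* Fix $L\ge1$, and let $j_n$ satisfy $Ln^{1-\alpha}\le2^{j_n}<2Ln^{1-\alpha}$. A dyadic interval $I$ of length $2^{-j}$, $0\le j\le j_n$, is given the *rank* $l=j_n+1-j$. Put

$$p_I=p_l=(2^{j_n+1}|I|)^{-2\beta},\qquad z_I=4\langle V^*(p_I)\rangle_I,\qquad A_I=\{t\in I:V_t\le z_I\}.$$

Call $I$ *clear* if $|A_I|\ge|I|/2$.

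By Markov's inequality, $V^*_t(p_I)>z_I$ on at most a quarter of $I$. So if $I$ is not clear, then $V_t>V_t^*(p_I)$ on more than a quarter of $I$. For each $t$ the latter event has $Q$-probability at most $p_I$. A second application of Markov's inequality gives

$$Q(I\text{ is not clear})\le4p_I.\tag{15}$$

If $[0,1]$ is not clear, set $\tilde f_n=0$ and $\mathcal P=\emptyset$. Otherwise start from $[0,1]$, and halve an interval whenever its rank exceeds 1 and both halves are clear. This ends in a partition $\mathcal P$ into clear intervals. A member of $\mathcal P$ either has rank 1 or has a half that is not clear. So (15) yields

$$Q(I\in\mathcal P)\le Cp_I.\tag{16}$$

*Step 3: the estimator.* On $I\in\mathcal P$ put $\tilde f_n=\sum_ku_k\int_{A_I}u_k\,dX$. Here $(u_k)$ is a basis of the polynomials of degree at most $\beta$, orthonormal in $L^2(A_I)$. Let $\Delta_I$ be the $L^2(I)$ distance from $f$ to these polynomials.

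By Lemma 5(a) in the Appendix, the conditional bias of $\tilde f_n$ has $L^2(I)$ norm at most $C\Delta_I$. By the same lemma, its conditional variance at each point of $I$ is at most $Cz_I/(n|I|)$. With (15) and (16), the risk on $\Gamma$ is at most

$$CM^22^{-2\beta j_n}+C\sum_Ip_I\Delta_I^2+\frac Cn\sum_Iz_I\,E_Q\Big[1_{\{I\in\mathcal P\}}\frac{|\Gamma\cap I|}{|I|}\Big].\tag{17}$$

By Lemma 5(b), the first two terms are at most $C2^{-2\beta j_n}\le CL^{-2\beta}n^{-\alpha}$.

*Step 4: the variance.* We bound the last sum in (17) rank by rank. Fix $l_0\ge1$ and $y>0$.

For $l>l_0$, use (16). The intervals of rank $l$ contribute at most

$$C\,2^{j_n+1-l}p_l\,g(p_l)\le C\,2^{j_n}p_l^{1/\alpha}g(p_l).$$

For $l\le l_0$, use $z_I\le4y+4\langle(V^*(p_{l_0})-y)_+\rangle_I$. The intervals of rank $l$ contribute at most

$$4\cdot2^{j_n+1-l}\Big[y\,E_Q|\Gamma|+\int_0^1(V_t^*(p_{l_0})-y)_+dt\Big].$$

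Altogether, (17) is at most

$$Cn^{-\alpha}\Big\{L^{-2\beta}+L\Big[\sum_{l>l_0}p_l^{1/\alpha}g(p_l)+\int_0^1(V_t^*(p_{l_0})-y)_+dt+y\,\delta\Big]\Big\}.$$

Choose in turn $L$ large, $l_0$ large by (14), $y$ large since $g(p_{l_0})<\infty$, and $\delta$ small. □

We now prove part 2 of the theorem. Fix $\eta>0$, and take $\delta$ and $\tilde f_n$ from Lemma 3. Let $\bar\psi_t(z)=E_Q[V_t^2/(V_t+z)^2]\ge\psi_t(z)$. By (4) and Assumption B, $\bar\psi^{1/\alpha}$ is integrable in $(t,z)$. In particular $J<\infty$. By dominated convergence we can choose $K\ge1$ with

$$E_Q|\{t:V_t>K\}|\le\delta/2,\qquad\int_0^1\rho^{-1/2\beta}\int_0^\infty(\psi_t+\bar\psi_t/K)^{1/\alpha}dz\,dt\le J+\eta .$$

On the partition into $m$ equal intervals, put

$$U_t=V_t1_{\{V_t\le K\}},\qquad\phi_I=\langle\Phi\rangle_I+\bar\Phi/K\le2\bar\Phi .$$

As $m\to\infty$, Lebesgue's differentiation theorem gives $\langle U\rangle_{I(t)}\to U_t$ and $\phi_{I(t)}\to\Phi_t+\bar\Phi/K$ almost everywhere. Hence $\limsup_m\psi_{I(t)}(z)\le\psi_t(z)+\bar\psi_t(z)/K$ for almost every $t$. Moreover $\psi_I(z)\le2K^2/(K+z)^2$. We can therefore fix $m$ such that $J_m(\infty)\le J+2\eta$ and such that

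$$\Gamma=\{t:V_t>K\ \text{ or }\ \Phi_t>\phi_{I(t)}\}$$

satisfies $E_Q|\Gamma|\le\delta$.

Consider the two processes

$$dZ_t=f(t)dt+\sqrt{U_t/n}\,dW_t,\qquad d\tilde Z_t=1_{\{V_t\le K\}}dX_t+1_{\{V_t>K\}}\tilde f_n(t)\,dt .$$

Only $\tilde Z$ is observed, and $d\tilde Z_t-dZ_t=1_{\{V_t>K\}}(\tilde f_n-f)(t)\,dt$. Let $\hat F$ and $\tilde F$ be the estimator $F_{n,m}$ computed from $(Z,U)$ and from $(\tilde Z,U)$ respectively. The shrinkage map in each block is 2-Lipschitz (Lemma 4), and the blocks are orthogonal. So, pathwise,

$$\sum_I\phi_I\int_I(\tilde F-\hat F)^2\le8\bar\Phi\int_\Gamma(\tilde f_n-f)^2 .$$

No independence between $\tilde f_n$ and $Z$ is needed here.

Our estimator is $F=\tilde f_n1_\Gamma+\tilde F1_{\Gamma^c}$. Its loss is at most

$$\bar\Phi\int_\Gamma(\tilde f_n-f)^2+\sum_I\phi_I\int_I(\tilde F-f)^2 .$$

Proposition 1 applies to $\hat F$ with $\kappa\le K/n$, so its remainder is $O(n^{-\gamma})=o(n^{-\alpha})$. Since $\varepsilon$ is arbitrary, Lemma 3 and Minkowski's inequality give

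$$\limsup_nn^\alpha\mathbf R_n(F)\le\eta+\Big(\sqrt{c_\beta(J+2\eta)^\alpha}+\sqrt{8\eta}\Big)^2 .$$

Let $\eta\to0$ and combine with part 1. □

### 5.5. Proof of Theorem 3

Put $\Psi(z)=E[\bar\Phi S^2/(S+z)^2]$. By (4) and Assumption C, $\int_0^\infty\Psi^{1/\alpha}<\infty$. So Lemma 1 applies to $(Y,\phi)=(S,\bar\Phi)$ with a bounded, hence slowly varying, function $H$.

For the event $\{S\le\sqrt n\}$, apply Proposition 1 with $m=m_n$ and $\phi_I=1_{\{S\le\sqrt n\}}\operatorname{ess\,sup}_I\Phi$. For almost every $t$ we have, almost surely, $\phi_{I(t)}\to\Phi_t$ and $\langle V\rangle_{I(t)}\to V_t$. Since $\psi_I\le\Psi$, dominated convergence gives $J_{m_n}(\infty)\to J$. By (10) with $x=\sqrt n$, the remainder is

$$O\big(m_nn^{-\gamma}+m_nn^{-\alpha-(\gamma-\alpha)/2}\big)=o(n^{-\alpha}).$$

For the event $\{S>\sqrt n\}$, apply Proposition 1 with $m=1$ and $\phi=\bar\Phi1_{\{S>\sqrt n\}}$. Now $\psi_I\le\Psi$ and $\psi_I\to0$ pointwise, so $J_1(\infty)\to0$. The remainder is $o(n^{-\alpha})$ by the last assertion of Lemma 1.

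Adding the two bounds and letting $\varepsilon\to0$ gives $\limsup n^\alpha\mathbf R_n(F^\circ_n)\le c_\beta J^\alpha$. Part 1 of Theorem 2 gives the reverse inequality. □

### 5.6. Proof of Theorem 4

The proof uses the two-point argument of Lepski (1990) and Brown and Low (1996). Fix $g\in C_c^\infty(0,1)$ with $\|g^{(\beta)}\|=1$, and let $c_0=\|g\|^2$. For a large integer $N$ and $1\le i\le N$, put

$$v_i=1+N^{1/\alpha}1_{[(i-1)/N,\,i/N)},\qquad f_i(t)=N^{1/2-\beta}g(Nt-i+1).$$

Then $f_i\in\mathbf W$ and $\|f_i\|^2=c_0N^{-2\beta}$. Let

$$n=\big\lfloor(1-\alpha)c_0^{-1}N^{2\beta+1/\alpha}\log N\big\rfloor .$$

Since $2\beta\alpha=2\beta-\alpha$, we have $n^\alpha\|f_i\|^2\asymp N^{1-\alpha}(\log N)^\alpha$.

Let $r_i(f)$ be the risk of $F_n$ at $f$ when $V=v_i$. In that model, the likelihood ratio of $f_i$ against $0$ has second moment $\exp(n\int f_i^2/v_i)\le N^{1-\alpha}$. By the triangle and Cauchy–Schwarz inequalities,

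$$\|f_i\|\le E_{f_i}\|F_n-f_i\|+E_{f_i}\|F_n\|\le r_i(f_i)^{1/2}+\big(N^{1-\alpha}r_i(0)\big)^{1/2}.$$

So one of two cases occurs, and in each we define a measure $\nu_N$ on paths.

- Some $i$ satisfies $r_i(f_i)\ge\|f_i\|^2/4$. Let $\nu_N$ put mass $N^{\alpha-1}$ on this $v_i$.
- Every $i$ satisfies $r_i(0)\ge N^{\alpha-1}\|f_i\|^2/4$. Let $\nu_N$ put mass $1/N$ on each $v_i$.

In both cases $\nu_N$ has total mass at most 1, and

$$\int_0^1\int_1^\infty\nu_N\{v:v(t)>z\}^{1/\alpha}dz\,dt=1,\qquad n^\alpha\sup_{f\in\mathbf W}\sum_i\nu_N\{v_i\}\,r_i(f)\ge c(\log N)^\alpha,$$

where $c>0$ does not depend on $N$.

Choose $N_k$ with $2^{-k}(\log N_k)^\alpha\to\infty$. Give $V$ the law $\sum_{k\ge1}2^{-k}\nu_{N_k}$, with the remaining mass on the constant path $1$. Assumption A is clear, and Assumption B follows from Minkowski's inequality in $L^{1/\alpha}(dt\,dz)$. Along the values of $n$ attached to the $N_k$, we have $n^\alpha\mathbf R_n(F_n)\ge c\,2^{-k}(\log N_k)^\alpha\to\infty$. □

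## 6. Appendix

The first lemma is a version of the oracle inequality for the positive-part James–Stein rule with correlated noise. It rests on the identity of Stein (1981).

**Lemma 4.** *Let $Y\sim\mathcal N(\theta,\Sigma)$ with $\operatorname{tr}\Sigma=\tau$ and $\Sigma\preceq\kappa\,\mathrm{Id}$. Put $a=(\tau-2\kappa)_+$ and $h(y)=(1-a/|y|^2)_+y$. Then $h$ is 2-Lipschitz, and*

$$E|h(Y)-\theta|^2\le\frac{|\theta|^2\tau}{|\theta|^2+\tau}+4\kappa .$$

*Proof.* If $a=0$, then $h$ is the identity and the risk is $\tau\le2\kappa$. Let $a>0$. The map $h$ is continuous and vanishes on $\{|y|^2\le a\}$. Elsewhere its Jacobian is symmetric with eigenvalues $1\pm a/|y|^2$. This gives the Lipschitz bound.

Put $g(y)=h(y)-y$. By Stein's identity the risk is $\tau+E[2\operatorname{tr}(\Sigma\,Dg(Y))+|g(Y)|^2]$. With $u=|Y|^2$, the integrand is at most $-a^2/u$ if $u>a$, and at most $u-2a$ if $u<a$. These two expressions join into a concave function of $u$. Since $Eu=|\theta|^2+\tau\ge a$, Jensen's inequality bounds the risk by $\tau-a^2/(|\theta|^2+\tau)$. Finally, $a^2\ge\tau^2-4\kappa\tau$. □

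Part (b) of the next lemma is a dyadic form of an estimate of Dorronsoro (1985).

**Lemma 5.** (a) *If $A\subset I$ and $|A|\ge|I|/2$, every polynomial $p$ of degree at most $\beta$ satisfies $\sup_Ip^2\le C|I|^{-1}\int_Ap^2$.*

(b) *Let $\Delta_I$ be the $L^2(I)$ distance from $f$ to these polynomials. Summing over all dyadic $I\subset[0,1]$,*

$$\sum_I|I|^{-2\beta}\Delta_I^2\le4\|f^{(\beta)}\|^2 .$$

*Proof.* (a) Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1) gives $\sup_I|p|\le(4|I|/|E|)^\beta\sup_E|p|$ for measurable $E\subset I$. Apply it to $E=\{t\in A:p(t)^2\le4|I|^{-1}\int_Ap^2\}$, which has measure at least $|I|/4$.

(b) Let $u=f^{(\beta-1)}$, and let $\ell$ be the affine function equal to $u$ at the ends of $I$. Integrating $\beta-1$ times gives $\Delta_I\le|I|^{\beta-1}\|u-\ell\|_{L^2(I)}$. On $I$ we have $u-\ell=\sum_{I'\subset I}c_{I'}\Lambda_{I'}$. Here the $c_{I'}$ are the Haar coefficients of $f^{(\beta)}$, and $\Lambda_{I'}$ is the primitive of the Haar function. It is supported in $I'$, and $\|\Lambda_{I'}\|\le|I'|$.

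Group the terms by length and use the Cauchy–Schwarz inequality:

$$\|u-\ell\|_{L^2(I)}^2\le\Big[\sum_{k\ge0}2^{-k}|I|\Big(\sum_{I'\subset I,\ |I'|=2^{-k}|I|}c_{I'}^2\Big)^{1/2}\Big]^2\le2|I|^2\sum_{I'\subset I}\frac{|I'|}{|I|}c_{I'}^2 .$$

Now sum over $I$, using $\sum_{I\supset I'}|I'|/|I|\le2$. □
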